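# Few Levels and Light Units: Constant-Factor Guarantees for Population-Balanced Coarsening by Matchings

Claude

*Autonomous unpublished manuscript*

Multilevel algorithms for districting shrink an adjacency graph by contracting a sequence of matchings. The coarsening should reach a small graph in few levels, and it should not create highly populous units. This paper asks how far these two goals can conflict. Suppose that a connected graph can be reduced to $m_1$ units by $L$ levels of matchings (not necessarily maximal) when populations are ignored. Suppose also that it can be split into $m_2$ connected parts of population at most $P$ when levels are ignored. It is shown that $O(L)$ levels then suffice to reach at most $m_1+m_2$ units, each of population at most $43P$. The sum $m_1+m_2$ is asymptotically best possible. Such a coarsening can be found in polynomial time without being given either of the two solutions. Hence, the number of levels, the number of units and the largest population can be approximated simultaneously within constant factors. The constants are large, and the results are theoretical.

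## 1. Introduction

Exact models for political districting can be solved only on small graphs. Swamy, King and Jacobson (2023) therefore coarsen the adjacency graph first, contracting one matching per level. Populous coarse units make balanced districts hard to find, so each matching is chosen to keep its heaviest merged pair light. The number of levels is set on the assumption that every level nearly halves the graph. Their guarantees concern one level at a time.

What matters to the districting model, however, is the graph left after the last level. A matching that is best for one level can be a poor choice for later ones. Moreover, the two goals favor different structures. Speed favors merging along long paths and spreading the merges over many vertices, whatever their populations. Balance may require many light regions to be joined, one level at a time, through a single vertex. This raises a natural question: *if a graph can be coarsened quickly, and can also be partitioned evenly, can both be done at once?*

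This paper answers the question affirmatively, up to constant factors, for every connected graph with nonnegative populations. Theorem 1 repairs any given coarsening so that it becomes balanced, at the cost of a constant factor in levels and an additive term in the number of units. Proposition 1 shows that this term cannot be avoided. Theorem 2 removes the need for a given coarsening, and so approximates all three criteria together.

Section 2 reviews earlier work. Section 3 defines the problem and states the results, Section 4 presents the algorithms, and Section 5 concludes. The main proofs appear in the e-companion.

## 2. Related Literature

### 2.1. Multilevel Algorithms

Coarsening by matchings is standard in graph partitioning (Hendrickson and Leland 1995, Karypis and Kumar 1998). Buluç et al. (2016) discuss both geometric shrinkage and uniform node weights as aims. Running-time analyses typically assume the shrinkage rather than prove it (e.g., Gottesbüren et al. 2021). For a single level, Swamy et al. (2023) solve the minmax maximum matching problem exactly and bound the error of a greedy maximal matching.

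### 2.2. Levels without Populations

The fewest levels needed to reach a single unit equals the smallest edge ranking number of a spanning tree. Makino et al. (2001) show that this number is NP-hard to compute, and give an approximation whose ratio is $O(\log n/\log\log n)$ on $n$ vertices. Kortsarz and Peleg (1995) and Fraigniaud (2001) obtain comparable ratios for the related problem of broadcasting along vertex-disjoint paths. Theorem 2 needs a constant ratio for an arbitrary number of units, so Section 4.3 supplies its own subroutine.

### 2.3. Populations without Levels

If levels are free, minimizing the heaviest unit is the min-max balanced connected partition problem. Casel et al. (2021) give a 3-approximation using *balanced crown decompositions*, in which light components are assigned to separator vertices by a flow. The waiting components of Section 4.2 follow that idea. Their method does not bound the number of levels needed to contract a part.

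This paper also uses the low-degree Steiner trees of Fürer and Raghavachari (1994), and the rounding methods of Lenstra et al. (1990) and Shmoys and Tardos (1993). Lemma 1 combines heavy paths (Sleator and Tarjan 1983) with the coding argument of Gilbert and Moore (1959). Lemma 2 is a variant of a decomposition of Duan and Pettie (2020).

## 3. Population-Balanced Coarsening

### 3.1. The Coarsening Problem

Let $G=(V,E)$ be a connected graph on $n$ vertices with integer populations $p_i\ge0$. For $A\subseteq V$, let $p(A)$ be its population, and let $N(A)$ be the set of vertices outside $A$ with a neighbor in $A$.

An *$L$-level coarsening* is a sequence $G=G_0,G_1,\dots,G_L$ in which each graph arises from the previous one by contracting a matching. The matchings need not be maximal. The vertices of $G_L$ are the *units* of the coarsening. Each unit is a connected subset of $V$ with at most $2^L$ vertices. Throughout, $1\le L\le n$, and $P$ is positive and at least $\max_i p_i$.

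Let $M(L,P)$ be the fewest units in an $L$-level coarsening whose units all have population at most $P$. Thus $M(L,\infty)$ ignores populations, and $M(\infty,P)$ is the fewest parts in a partition of $V$ into connected sets of population at most $P$. Both are lower bounds on $M(L,P)$.

Level-by-level rules can be far from optimal, even on a path.

EXAMPLE 1. Take a path on $n=2^{2L+1}$ vertices with $p_i=i$, and add $n^2$ to each of the last $2^L$ populations. Populations increase along the path at every level. Hence, the maximum matching rule and the greedy rule of Swamy et al. (2023) both choose the perfect matching. They reach $2^{L+1}$ units after $L$ levels, one with population above $2^Ln^2$. With one more level, the last $2^L$ vertices can be left alone and the rest merged in blocks of at most $2^{L+1}$. This gives at most $2^{L+1}$ units of population at most $2n^2$.

### 3.2. Main Results

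THEOREM 1. *Given an $L$-level coarsening of $G$ with $m$ units, one can find in polynomial time a coarsening with $O(L)$ levels and at most $m+M(\infty,P)$ units, each of population at most $43P$.*

THEOREM 2. *Given only $G$, its populations, $L$ and $P$, one can find in polynomial time a coarsening with $O(L)$ levels and at most*
$$M(L,\infty)+M(\infty,P)\ \le\ 2M(L,P)$$
*units, each of population at most $43P$.*

All constants hidden by $O(\cdot)$ are absolute. The proofs are given in Sections EC.2 and EC.3.

Theorem 2 also has a minmax form. Suppose that $m$ units can be reached in $L$ levels. Let $P^*$ be the smallest possible maximum population over *all* partitions into at most $m$ connected parts. The algorithm returns at most $2m$ units whenever $P\ge P^*$. Binary search on $P$ therefore gives $O(L)$ levels, at most $2m$ units, and populations at most $43P^*$.

The sum in Theorem 2 cannot be lowered by any fixed fraction, whatever constants are allowed elsewhere.

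PROPOSITION 1. *For every integer $c\ge1$ and every $\epsilon>0$, there is an instance on a tree with $M(cL,cP)\ge(1-\epsilon)\big(M(L,\infty)+M(\infty,P)\big)$, in which the two summands are within a factor $1+\epsilon$ of each other.*

*Proof.* Take a path of $d+1$ vertices of population 0. Give each of the first $d$ vertices $d$ leaves of population 1, and give the last $d^2$ leaves of population 0. Let $P=1$ and $L=2d$. A leaf remains a unit by itself unless it joins its neighbor, and a vertex gains at most one of its leaves per level. Thus $d^2-2d\le M(L,\infty)\le d^2+2$ and $M(\infty,P)=d^2$, while $M(cL,cP)\ge(d^2-2cd)+d(d-c)$. Let $d$ grow. $\square$

## 4. Solution Method

Both algorithms build a forest first and choose the matchings at the end. Section 4.1 presents the shared tools. Section 4.2 balances a given coarsening, and Section 4.3 finds a coarsening to start from.

### 4.1. Labeled Forests and Hubs

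A rooted forest in $G$ is a *$(D,R)$-forest* if it has labels $b(v)\in\{0,\dots,R\}$ such that:

- no child has a larger label than its parent, and
- for all $u$ and $t\le b(u)$, vertex $u$ has at most $D\,(b(u)-t+1)$ children with label at least $t$.

Deleting edges preserves this property.

LEMMA 1. *(a) The units of an $L$-level coarsening are spanned by the trees of a $(1,L)$-forest with at most $L$ children per vertex.*

*(b) For any integer $s\ge1$, a $\nu$-vertex tree of a $(D,R)$-forest can be coarsened to at most $1+\lfloor\nu/s\rfloor$ units in $O(D(R+\log(2Ds)))$ levels.*

The next lemma isolates the vertices that obstruct low-degree connections. They are called *hubs*.

LEMMA 2. *Let $\mathcal Z$ be a family of disjoint, nonempty, connected vertex sets in a graph $\Gamma$, and let $g\ge1$ be an integer. Call a component of $\Gamma-H$ full if it contains a member of $\mathcal Z$. In polynomial time, one can find a set $H$ of hubs such that:*

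*(i) each hub owns $g$ full components adjacent to it, and no component is owned twice;*

*(ii) each full component $C$ contains a tree $F_C$ of maximum degree at most $g+3$ that meets every member of $\mathcal Z$ inside $C$.*

### 4.2. Balancing a Coarsening

The algorithm maintains a rooted spanning forest, stored as parent pointers, and a set $S$ of hubs, all of which are roots. It uses four operations.

- **Overlay** a rooted forest $F$. The vertices of $F$ take their pointers from $F$, and the roots of $F$ become roots. All other pointers stay.
- **Graft** $F$. Each current tree that meets $F$, and whose root is not in $S$, is re-rooted at a vertex of $F$ by overlaying a path. Then $F$ is overlaid. If $F$ is a tree, its *yield* is the population of the tree that grafting it would create.
- **Attach** a root to an adjacent hub, as a child.
- **Trim** a tree of population at least $y$. Repeatedly detach a lowest subtree of population at least $y$. If a lighter remainder is left, restore the last deleted edge. To trim *along $F$* is to trim the grafted tree $F$, with each vertex weighted by the population whose pointers first reach $F$ there.

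The difficulty is that a new connection cuts through existing trees and collects population from them. The algorithm therefore raises a lower threshold $z$ on the populations by doubling, and lets the upper bound grow by only $O(z)$ each time. A light region that is enclosed by overloaded hubs *waits*, and is not committed to any hub until later.

Each waiting component $C$ of $G-S$ has a *size* $\sigma(C)$. An *assignment* sends nonnegative amounts, totaling at most $\sigma(C)$, from each waiting $C$ to adjacent hubs. The *load* of a hub is the amount it receives.

**Algorithm 1: Balancing**

*Start.* Let $z_0=P/2^{\lceil\log_2(L+1)\rceil}$ and $S=\emptyset$, and take the forest of Lemma 1(a). Its trees of population below $z_0$ are *idle*, and remain so until an operation touches them. Trim the other trees with $y=z_0$, and call the parts *active*.

*For $z=z_0,2z_0,\dots,P/2$:*

1. *Find hubs.* Apply Lemma 2 to $G-S$ and the active trees, with $g=3$. Graft the new hubs as one-vertex trees, and then add them to $S$.

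2. *Classify.* For each full component $C$ and each $h\in N(C)$, extend $F_C$ by a shortest path in $C$ to a neighbor of $h$. Root the result $F_{C,h}$ at that neighbor.
   - If some $F_{C,h}$ has yield at least $2z$, then $C$ is *heavy*, and that tree replaces $F_C$.
   - If $N(C)=\emptyset$, then $C$ is also called heavy.
   - Otherwise, $C$ starts waiting with $\sigma(C)=z$, and its trees $F_{C,h}$ are stored.

3. *Release hubs.* Keep the previous assignment. If all three components owned by a new hub are waiting, assign them fully to it. Augment to a maximum flow with capacity $6z$ per hub.

   Mark every waiting component that is not fully assigned. Then repeatedly mark the hubs adjacent to marked components, and the components that send flow to marked hubs. Unmarked hubs are *released*.

   Round the flow so that each unmarked waiting component $C$ goes wholly to one released hub $h$, changing each load by at most $z$. Graft $F_{C,h}$ and attach its root to $h$. These components stop waiting.

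4. *Rebuild.* Each released hub $h$ that owns a heavy component chooses one such $C$. Extend $F_C$ by a shortest path through $C$ to $h$, and root it at $h$. Graft $F_C$ for every heavy $C$, and trim along it with $y=2z$. (If $N(C)=\emptyset$ and the yield is below $2z$, graft and go to *Output*.) Remove the released hubs from $S$. The active trees are now the trimmed parts and the trees of the released hubs.

*Finish.* Assign waiting components wholly to hubs, with loads at most $9P/2$, by rounding the linear program described in Section EC.2. Graft one stored tree in every waiting component, using $F_{C,h}$ and attaching it to $h$ if $C$ is assigned to $h$.

*Output.* Contract the idle trees as in the given coarsening. Apply Lemma 1(b) with $s=2^L$ to all other trees.

### 4.3. Finding an Initial Coarsening

Theorem 2 follows by applying Theorem 1 to the output of the following subroutine.

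PROPOSITION 2. *A coarsening with $O(L)$ levels and at most $M(L,\infty)$ units can be found in polynomial time.*

Let $T=4\cdot8^q$, where $q\ge1$ is the least integer with $T\ge L$. For $0\le j\le q$, a *window of order $j$* is an integer interval $I=[a,a+k)\subseteq[0,T)$, where $k=4\cdot8^j$ divides $a$. Its *collection time* and *deadline* are
$$e(I)=a+5k/4,\qquad d(I)=a+3k/2 .$$
These are odd multiples of $8^j$ and of $2\cdot8^j$, respectively. Hence, different windows have different collection times and different deadlines. This staggering keeps the windows of many orders from burdening one vertex at the same moment.

**Algorithm 2: Hubs for every window**

Set $\lambda(v)=0$ for all $v$. Process the windows $I=[a,a+k)$ by increasing $a$, longer windows first.

1. Delete from $G$ the hubs of all windows that strictly contain $I$. Apply Lemma 2 with $g=16k$ to the remaining singletons $\{v\}$ with $\lambda(v)\ge a$. Let $H_I$ be the hubs and $F_I$ the union of the trees found. Let $B_I$ consist of $H_I$ and the deleted hubs.
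2. Unless $I=[0,T)$, each $h\in H_I$ picks a *delegate* $v$ with $\lambda(v)\ge a$ in a component that it owns. Set $\lambda(v)\leftarrow\max\{\lambda(v),d(I)\}$.

Informally, $\lambda(v)$ is the time until which $v$ remains available to receive merges. Section EC.3 turns this output into a coarsening.

## 5. Conclusions

Up to constant factors, speed and population balance in matching-based coarsening can be treated separately. A graph that permits each goal on its own permits both together, and a suitable sequence of matchings can be computed efficiently.

The results have limits. The constants are far too large for practice, and no experiments are reported. If a spanning tree of bounded degree is available, as in 3-connected planar maps (Barnette 1966), then trimming that tree already gives constant factors. The theorems matter for graphs without such a tree, such as maps in which one unit encloses many others, or networks with high-degree separators. Finally, Proposition 1 does not rule out an algorithm with $O(L)$ levels, populations $O(P)$ and only $M(L,P)$ units. Whether one exists is left open.

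# E-Companion

## EC.1. Proofs for Lemmas 1 and 2

*Proof of Lemma 1(a).* For each merge, choose an edge of $G$ between the two merged sets, and stamp it with the level of the merge. Root each resulting tree arbitrarily, and label its root $L$. Label every other vertex with the largest stamp on its parent edge or in its subtree.

If two siblings had the same label $t$, then two edges stamped $t$ would lie in the same vertex of $G_t$. This is impossible, because a matching was contracted at level $t$. Hence, siblings have distinct labels in $\{1,\dots,L\}$. $\square$

*Proof of Lemma 1(b).* Repeatedly detach a lowest subtree with at least $s$ vertices. This leaves at most $1+\lfloor\nu/s\rfloor$ trees, each with at most $D(R+1)s$ vertices. It remains to show that a tree with root $u$ and $w$ vertices can be contracted in at most
$$f=D\,b(u)+(D+3)\log_2w$$
levels. The proof is by induction on $w$, and the case $w=1$ is trivial.

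Let $u=u_1,u_2,\dots$ be the path that always descends to a child with a largest subtree. Let $w_i$ be the size of the largest subtree hanging off the path at $u_i$, or 1 if there is none. Then $w_i\le w/2$ and $\sum_iw_i\le w$. Set
$$t_i=D\,b(u)+D+\lfloor(D+3)\log_2w_i\rfloor .$$

Sort the off-path children of $u_i$ by non-increasing label. If the $j$-th has label $t$, then $j\le D(b(u)-t+1)$. By induction, its subtree is contracted by level $t_i-j$. Merge it with $u_i$ at level $t_i-j+1$. Thus $u_i$ has absorbed all its off-path subtrees by level $t_i$.

Next,
$$\sum_i2^{t_i+1}\le2^{Db(u)+D+1}\,w\,(w/2)^{D+2}=2^{f-1}.$$
So consecutive segments of lengths $2^{t_i+1}$ fit in $[0,2^{\lfloor f\rfloor})$. Give $u_i$ a dyadic block of length $2^{t_i}$ inside its segment. At level $l$, consider each dyadic block of length $2^l$ in which both halves contain given blocks, and merge the two corresponding groups of path vertices. The two groups are consecutive on the path, and $u_i$ takes part only when $l>t_i$. After level $\lfloor f\rfloor$, one unit remains. $\square$

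*Proof of Lemma 2.* The following result of Fürer and Raghavachari (1994) is used; see also Theorem 3.2 of Duan and Pettie (2020). Given a connected graph and a set of terminals, one can find in polynomial time:

- a tree that contains the terminals and whose leaves are terminals, of maximum degree $\Delta$, say;
- a nonempty set $W$ of vertices of tree degree at least $\Delta-1$, such that terminals separated by $W$ in the tree are also separated by $W$ in the graph.

If $\Delta\ge4$, contract each component of the tree minus $W$. The resulting tree has at least $(\Delta-3)|W|+2$ leaves, each containing a terminal. So at least that many terminals are pairwise separated by $W$ in the graph.

Let $\psi(H)$ be the number of full components minus $g|H|$, and start with $H=\emptyset$. There are two ways to improve $H$.

- *Case 1: condition (i) cannot be met.* By Hall's theorem, some $Q\subseteq H$ is adjacent to fewer than $g|Q|$ full components. Removing $Q$ from $H$ leaves the other full components unchanged, so $\psi$ increases.
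- *Case 2: condition (i) can be met.* In each full component $C$, take one terminal from each member of $\mathcal Z$ inside $C$, and apply the cited result. Suppose that $\Delta\ge g+4$ for some $C$. Then $W$ pairwise separates at least $(g+1)|W|+2$ terminals, and it meets at most $|W|$ members of $\mathcal Z$. Hence, $C-W$ has at least $g|W|+2$ full components, and adding $W$ to $H$ increases $\psi$.

The integer $\psi$ starts at a nonnegative value and never exceeds the number of vertices. So the process stops after polynomially many steps, and then (i) and (ii) hold. $\square$

## EC.2. Proof for Theorem 1

The proof has five parts.

**(a) Three observations.**

*Trimming.* Suppose that vertices have weight at most $\Lambda$ and at most $\delta$ children. Each detached subtree then weighs at most $\Lambda+\delta y$. So every final part has weight in $[y,\Lambda+(\delta+1)y]$.

*Locality.* Hubs are roots. Hence, a tree whose root is not a hub lies in one component of $G-S$. Grafting a tree $F$ inside a component $C$ changes pointers only in $C$. The new tree lies in $C$, and its vertex set depends only on $F$ and the pointers in $C$. Enlarging $F$ cannot reduce the yield.

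*Rounding.* If components of size at most $z$ are fully assigned, the rounding in Step 3 is possible. Cancel cycles until the support of the flow is a forest, and root each of its trees at a hub. Process the hubs from the top down. When hub $h$ is reached, it is already known whether $h$ receives its parent component. Its leaf children are already wholly assigned to it. Each other child is either taken by $h$ or passed to one of that child's own child hubs.

Passing all of them raises the load of $h$ by at most $z$. Taking all of them lowers it by at most $z$. So take them one at a time, stopping as soon as the load is at least its fractional value minus $z$.

**(b) Invariants.** The following hold at the start of the pass with threshold $z$, and with $z=P$ after the loop.

1. Every hub is a root. Every tree not rooted at a hub is idle, is active, or lies in a waiting component. Active trees have population at least $z$ and avoid the waiting components.
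2. Every waiting $C$ is a component of $G-S$ with $z_0\le\sigma(C)\le z/2$. Each stored tree $F_{C,h}$ has yield in $[\sigma(C),2\sigma(C))$ and meets every non-idle tree contained in $C$.
3. Every hub has load exactly $3z$.
4. Every tree has population at most $2P+32z$.

They hold at the start, since the trimmed parts have population at most $P+(L+1)z_0\le2P$. Now consider one pass.

*Step 1.* Each new hub lies in the same component of $G-S$ as an active tree. By locality, the waiting components are unaffected. The graft only splits and re-roots trees. Any idle or active tree that contains a new hub is divided among new hubs, and the other active trees lie unchanged in full components.

*Step 2.* The tree $F_C$ meets every active tree in $C$, and there is at least one. So every $F_{C,h}$ has yield at least $z$. Hence, the new waiting components satisfy Invariant 2 with threshold $2z$.

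*Step 3.* Before augmenting, every hub has load $3z$, except for the new hubs that own a heavy component. Augmenting paths never lower a load.

Since the flow is maximum, each marked hub has load $6z$, all from marked components. Marked components are adjacent only to marked hubs. So they remain components after the released hubs leave $S$, and Invariant 3 holds with threshold $2z$. By locality, Steps 3 and 4 do not affect them, which gives Invariant 2.

Unmarked waiting components are fully assigned, and only to released hubs. After rounding, a released hub has load at most $7z$, so its tree gains population at most $14z$. If it owns no heavy component, its load is at least $2z$. The trees attached to it then have population at least $2z$, and Step 4 does not touch them.

*Step 4.* The grafted trees have maximum degree at most $6+1+1=8$. By locality, each has yield at least $2z$, except in the stated stopping case. The population that first reaches $F_C$ at a given vertex comes from a single existing tree, so it is at most $2P+46z$. The trimmed parts therefore have population between $2z$ and
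$$2P+46z+9\cdot2z=2P+32\cdot2z .$$
This gives Invariant 4.

Every non-idle tree inside a heavy component, or inside a component that stopped waiting, has been absorbed by a graft. The new active trees contain no remaining hub, and their roots lie outside the waiting components. So they avoid those components, which gives Invariant 1.

In the stopping case, $S=\emptyset$ and there is just one non-idle tree, of population below $P$. The conclusion of part (c) then holds trivially.

**(c) The finishing step.** It is now shown that at most $M(\infty,P)$ non-idle trees remain, each of population at most $43P$.

Consider the linear program that chooses an assignment with loads at most $4P$, minimizing the sum of the unassigned fractions of the waiting components. Fix a partition of $V$ into $M(\infty,P)$ connected parts of population at most $P$. Call a waiting component *rich* if it contains a whole part, and let $\alpha$ be the number of rich components. The program has value at most $\alpha-|S|$, as the following assignment shows.

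- Let $C$ be a waiting component that is not rich. For each part, every connected piece of its intersection with $C$ is adjacent to a hub in the same part. Send the population of the piece to that hub. Over all such $C$, each hub receives at most $P$. Since $p(C)\ge\sigma(C)$, scaling down fully assigns all these components. Their sizes therefore total at most $P|S|$.
- For the rich components, keep the assignment of Invariant 3. It sends at least $3P|S|-P|S|$ from them. Each has size at most $P/2$, so their assigned fractions sum to at least $|S|$.

Shmoys and Tardos (1993) round any fractional assignment of jobs to machines, in polynomial time, without increasing its cost and with each load exceeding its bound by at most the largest job size. Apply this result with one extra machine of unlimited capacity, at cost 1 per job, for the unassigned fractions. The resulting loads are at most $9P/2$, and at most $\alpha-|S|$ components are unassigned.

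After the grafts and attachments, every tree has population at most $34P+9P=43P$. The hubs and the unassigned components account for at most $\alpha$ trees. The active trees avoid the waiting components, so they are covered by at most $M(\infty,P)-\alpha$ parts. Each has population at least $P$, so there are at most $M(\infty,P)-\alpha$ of them.

**(d) Levels.** Start with an $(8,R)$-forest.

- Overlaying a forest with at most 8 children per vertex gives an $(8,R+1)$-forest. Label the overlaid vertices $R+1$. For $t\le R+1$, each has at most $8+8(R-t+1)$ children with label at least $t$. Other vertices only lose children.
- Attaching at most $\delta$ roots to each hub gives an $(8,R+\delta)$-forest. Label the hubs $R+\delta$.

The grafts within one step are simultaneous, so a pass uses six overlays. It attaches at most $7z/z_0$ roots per hub. The finishing step uses two overlays and attaches at most $9P/(2z_0)$ roots per hub. Since $z$ doubles and $P/z_0\le2L$, the final forest is an $(8,O(L))$-forest. By Lemma 1(b), the output has $O(L)$ levels.

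**(e) Units.** Suppose that $\iota$ trees are idle at the end. They are whole units of the given coarsening, so the other trees contain at most $2^L(m-\iota)$ vertices. By Lemma 1(b) and part (c), the number of units is at most
$$\iota+M(\infty,P)+(m-\iota)=m+M(\infty,P).$$
There are $O(\log(2L))$ passes, each taking polynomial time. $\square$

## EC.3. Proofs for Proposition 2 and Theorem 2

Run Algorithm 2. Let $S=H_{[0,T)}$, and let $U_I$ be the set of hubs and delegates of window $I$. From now on, $\lambda$ denotes the final values. A vertex whose value is below $a$ when $[a,a+k)$ is reached is never a delegate afterwards. Hence, every vertex with $\lambda(v)\ge a$ already had value at least $a$ at that moment.

For a component $C$ of $G-S$, let $r_C$ be the number of its vertices with $\lambda(v)\ge T$.

LEMMA EC.1. *$G-S$ has a spanning $(900,2T)$-forest with $\max\{1,r_C\}$ trees in each component $C$.*

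*Proof.* Rank the vertices by $\lambda$, breaking ties arbitrarily, and call the highest-ranked vertex of a set its *top*. The roots are the vertices with $\lambda(v)\ge T$ and the tops of the components of $G-S$. They get label $2T$. The forest is grown from three kinds of labeled paths, called routes.

- *Delegate routes.* For $I\ne[0,T)$, each $h\in H_I$ has a route to its delegate through the component that it owns. Its label is $d(I)$. The routes of one window are vertex-disjoint.

For the other two kinds, let $v\notin S$ be a non-root. Let $J$ be the shortest window containing $\lambda(v)$ such that $v\notin B_J$ and $v$ is not the top of its component of $G-B_J$. Such a window exists, since $[0,T)$ qualifies. The forest $F_J$ contains a path from $v$ to that top.

- *Local routes.* If $J$ has order 0, this path is the route of $v$. Its label is $\lambda(v)$.
- *Hub routes.* Otherwise, let $I$ be the next shorter window containing $\lambda(v)$. Either $v\in H_I$, or $v$ is the top of its component of $G-B_I$. In the second case, the path leaves that component, and it does so at a vertex of $H_I$. The route of $v$ is the path up to its first vertex in $H_I$. Its label is $e(I)$. Apart from their last vertices, the hub routes of $I$ lie in distinct components of $G-B_I$.

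Process the routes by decreasing label. Among equal labels, take hub routes first, then local routes by decreasing rank of $v$, and then delegate routes. Follow each route until it first meets the current forest, and add that segment, giving its new vertices the label of the route.

The end of every route is already present when the route is processed. Indeed, the route of a vertex $v$ has label at least $\lambda(v)$. A local route ends at a higher-ranked vertex, a hub route ends at a hub with a route of label $d(I)>e(I)$, and a delegate has $\lambda\ge d(I)$. So the forest spans $G-S$, and labels never increase from parent to child.

Fix $u$ and $t\le b(u)$. For each label, the local routes lie in one forest of maximum degree 67. The delegate routes of that label use at most two edges at $u$, and so do its hub routes that do not end at $u$. Together, these give at most $71(b(u)-t+1)$ children with label at least $t$.

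It remains to count the hub routes that end at $u$ and have label at least $t$. They belong to windows $I=[a,a+k)$ with $u\in H_I$ and $t\le e(I)<d(I)\le b(u)$. Each such window has $k\le4(b(u)-t)$, and so $a\ge t-5(b(u)-t)$. These windows are disjoint, because nested windows share no hub. Their lengths therefore total at most $6(b(u)-t)$.

The hub routes of $I$ lie in the forest of the next longer window, which has maximum degree at most $128k+3\le129k$. This adds at most $774(b(u)-t)$ children, and $71+774\le900$. $\square$

To count the trees, fix a $T$-level coarsening with the fewest units. Give each of its sets a leader: every vertex starts as a leader, and at each merge one of the two leaders retires. Let $Y$ be the set of final leaders, so that $|Y|\le M(L,\infty)$. For $v\notin Y$, let $\tau(v)\in\{1,\dots,T\}$ be the level at which $v$ retires. The key fact is the following.

> $(\ast)$ Let $X\subseteq V$ and $1\le l\le T$. Among disjoint sets $C$ that avoid $Y$ and have $N(C)\subseteq X$, at most $|X|$ satisfy $\max_{v\in C}\tau(v)=l$.

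To see this, take $v\in C$ that retires at level $l$. The set formed by that merge is connected, and its leader lies outside $C$. So it contains a vertex of $X$. Different merges at one level form disjoint sets, which proves $(\ast)$.

LEMMA EC.2. *Let $I\ne[0,T)$ be a window of length $k$. Let $A\subseteq V$ satisfy $\tau(v)<d(I)$ for all $v\in A\setminus Y$. Suppose that $A$ avoids $U_{I'}$ for every window $I'$ that is processed before $I$ and has a later deadline. Then*
$$|U_I\cap A|\le3|N(A)|+\frac{|A\cap Y|}{5k}.$$

*Proof.* The proof is by induction on the processing order. Let $I=[a,a+k)$ have order $j$. Write $X=N(A)$, $Q=H_I\cap A$ and $y=|A\cap Y|$. Windows that strictly contain $I$ are processed earlier and have later deadlines, so $B_I\cap A=Q$.

The hubs in $Q$ own $16k|Q|$ components of $G-B_I$. At most $|X|$ of these meet $X$. The others lie in $A$ and have all their neighbors in $Q\cup X$. Among them, at most $y$ meet $Y$. By $(\ast)$, at most $\tfrac32k(|Q|+|X|)$ of the rest have their largest value of $\tau$ in $[a,d(I))$.

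Let $A'$ be the union of the remaining components. It avoids $Y$, it has $\tau<a$ throughout, and $N(A')\subseteq Q\cup X$. If $A'$ is nonempty, then $a>0$. So each of its components, being full, contains a delegate of an earlier window with deadline at least $a$. By the hypothesis on $A$, that deadline is below $d(I)$.

At most $j+2$ earlier windows have a deadline in $[a,d(I))$. For each order up to $j$, only the window ending at $a$ can qualify. Deadlines of higher orders are distinct multiples of $4k$, so at most one of them qualifies.

Remove the sets $U_{I'}$ of these windows from $A'$, in order of decreasing deadline. At each removal, the induction hypothesis applies to $I'$ and the current set. Indeed, a window processed before $I'$ with a later deadline either has been handled already, or has deadline above $d(I)$ and is avoided by $A$.

Let $x$ be $|N(A')|$ plus the number of vertices removed so far. Then $x$ bounds the size of the current neighborhood, so each removal multiplies $x$ by at most 4. Every component of $A'$ loses a vertex. Hence, $A'$ has at most $4^{j+2}(|Q|+|X|)\le4k(|Q|+|X|)$ components.

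Adding the four counts gives
$$16k|Q|\le|X|+y+\tfrac{11}{2}k\,(|Q|+|X|),$$
and so $|Q|\le|X|+y/(10k)$. A delegate of $I$ in $A$ either belongs to a hub in $Q$ or has a delegate route that meets $X$. Therefore $|U_I\cap A|\le2|Q|+|X|$, as required. $\square$

*Proof of Proposition 2.* Apply Lemma 1(b) with $s=2^{T+2}$ to the forest of Lemma EC.1. Then, in $16T$ further levels, let each hub in $S$ absorb one adjacent unit from each component that it owns. This uses $O(T)=O(L)$ levels and polynomial time.

Call a component $C$ of $G-S$ *plain* if $r_C=0$ and $|C|<s$. A plain component becomes one unit, and any other becomes at most $r_C+2|C|/s$ units. Let $A$ be the union of the components that are not plain, and let $y=|A\cap Y|$. Note that $N(A)\subseteq S$. Three bounds follow.

1. By $(\ast)$, there are at most $|Y|-y+T|S|$ plain components.

2. Each unit of the optimal coarsening that meets $A$ either has its leader in $A$ or meets $S$. So $|A|\le2^T(y+|S|)$, and $2|A|/s\le(y+|S|)/2$.

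3. A vertex with $\lambda(v)\ge T$ is a delegate of one of the windows of orders $q-1,\dots,0$ that end at $T$. Remove their sets $U_I$ from $A$ in this order. Lemma EC.2 applies each time, since $\tau\le T<d(I)$ and only the longer windows ending at $T$ have later deadlines. Let $x$ be $|S|$ plus the number of vertices removed. The removal at order $j$ raises $x$ to at most $4x+y/(20\cdot8^j)$. Hence,
$$\sum_Cr_C\le4^q|S|+\frac y{20}\sum_{j\ge0}2^{-j}\le T|S|+\frac y{10}.$$

The hubs in $S$ add $|S|$ units and absorb $16T|S|$. So the final number of units is at most
$$\big(|Y|-y+T|S|\big)+\frac{y+|S|}2+\Big(T|S|+\frac y{10}\Big)+|S|-16T|S|\ \le\ |Y|\ \le\ M(L,\infty).\qquad\square$$

*Proof of Theorem 2.* Apply Theorem 1 to the coarsening given by Proposition 2. $\square$
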